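# The Message Size of Higher-Order Delay Compensation in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A stale gradient can be corrected by a Taylor expansion. Zheng et al. (2017) approximated the Hessian term of this expansion cheaply, and proposed doing the same for the higher terms. We show that, in the worst case and in high dimension, derivatives of order four and above have no cheap substitute.

We consider non-convex losses with any prescribed number of bounded derivatives. Each worker sees one fresh sample loss in full and sends an arbitrary message, which arrives with delay $\tau$. Fix $q\ge3$, $\tau$ and a small $\epsilon$, and let the dimension $d$ grow. With messages of $o(d^{q+1})$ bits, finding an $\epsilon$-stationary point takes $\Omega(\tau\epsilon^{-1-1/q})$ messages. For large delays, $q+1$ bounded derivatives and a concentration assumption, sending the first $q$ derivatives matches this bound.

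The sharp threshold is proved in exponentially large dimension. The lower bound also holds in polynomial dimension for messages polynomially shorter than $d^{q-1}$ bits.

## 1 Introduction

Large models are trained by many workers at once. In asynchronous training these workers do not wait for each other, so a gradient reaches the server after the model has moved. Delay Compensated ASGD (DC-ASGD) of Zheng et al. (2017) treats the stale gradient as the first term of a Taylor series and adds a diagonal surrogate for the next term. That paper closes by proposing inexpensive approximations of the remaining terms.

The potential gain is large. A method that uses $q$ derivatives finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-1-1/q})$ sequential steps (Birgin et al., 2017), so each further term reduces how often the delay must be paid. However, the $q$-th derivative has about $d^q$ entries. One would like to keep the gain while sending only a diagonal, a low-rank factorization or a sketch.

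Existing lower bounds do not decide whether this is possible. Those for delayed optimization restrict the oracle (Woodworth et al., 2018; Arjevani et al., 2020). Those for highly smooth non-convex functions concern either complete derivative tensors (Carmon et al., 2020) or first-order information (Carmon et al., 2021; Zhou, 2026; Zhang et al., 2026). Arjevani and Shamir (2015) allow arbitrary messages and prove that $\Omega(d^2)$ bits are needed for quadratics, but only for one round.

In this paper, we prove a lower bound for arbitrary messages and many rounds. For every $q\ge3$, messages of $o(d^{q+1})$ bits cannot improve on order-$q$ compensation, however many further derivatives are bounded. For large delays and sufficiently large dimension, under the assumptions of Section 5, this gives the exact trade-off. If $p$ derivatives are bounded and messages have $d^\beta$ bits, with $\beta\in(3,p)$ not an integer, the optimal number of messages is
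$$\Theta\big(\tau\,\epsilon^{-1-1/\lfloor\beta\rfloor}\big).$$
To our knowledge, this is the first such trade-off for derivatives beyond the Hessian.

Our instance builds on several earlier ideas. Chains of hidden directions, and polynomial pieces that keep all derivatives bounded, come from Carmon et al. (2020, 2021). Alternating links appear in Arjevani and Shamir (2015). The closest construction is that of Zhang et al. (2026), who hide cubic and quartic terms from a gradient oracle with Gaussian tensors. Our samples are spiked tensors (Montanari and Richard, 2014), for which Dudeja and Hsu (2024) proved communication bounds with many weak samples.

Two ingredients are new. One is an information inequality for samples whose signal and noise have comparable operator norms. The other is a chain in which every hidden link has degree exactly $q+1$.

## 2 Problem Setting

The objective is $F(w)=\mathbb E_z f(w;z)$ on $\mathbb R^d$. The loss $f$ is known, and the law of $z$ is not. The goal is a point $\hat w$ with $\|\nabla F(\hat w)\|\le\epsilon$.

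A **$B$-bit protocol with delay $\tau$** uses i.i.d. samples $z_1,\dots,z_T$. Its $t$-th message is
$$M_t=M_t(z_t;M_1,\dots,M_{t-\tau-1})\in\{0,1\}^B ,\tag{1}$$
and $\hat w$ is a function of all messages. These functions are arbitrary measurable maps and may use shared randomness. A worker can therefore differentiate its sample loss to any order, at any points. Anything it remembers about earlier samples is counted as part of its message. ASGD and DC-ASGD with constant delay and finite-precision gradients are special cases.

For a tensor, $\|\cdot\|$ denotes the operator norm, that is, its largest value on unit vectors. The Frobenius norm is $\|\cdot\|_F$. Information is measured in nats.

## 3 Higher-Order Compensation and Tensor Approximation

### 3.1 Compensation of Order $q$

If a worker evaluates its loss at $w$, the server can estimate the gradient at $w+v$ by
$$\sum_{j=1}^{q}\frac1{(j-1)!}\,\nabla^jf(w;z)[v,\dots,v,\cdot\,].\tag{2}$$
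ASGD uses $q=1$, and DC-ASGD approximates $q=2$. We ask how much of the next tensor, of order $k=q+1$, a short message can convey.

### 3.2 Approximation of the Next Tensor

We first describe the tensors that we use. Let $k\ge4$, and let $\kappa$ be the odd member of $\{k,k+1\}$.

For $\delta\in(0,1/4]$ there is an integer $L\ge2$ such that, for all large $m$, some linear map $\Phi:\mathbb R^{m\times m}\to\mathbb R^{Lm}$ satisfies
$$\big|\langle\Phi(ab^\top),\Phi(a'b'^\top)\rangle-\langle a,a'\rangle\langle b,b'\rangle\big|\le\delta\quad\text{for unit }a,b,a',b',\tag{3}$$
$$\|\Phi(W)\|\le2\sqrt m\,\|W\|_F\ \text{ for all }W,\qquad\|\Phi(W)\|\le2\|W\|_F\ \text{ for diagonal }W.\tag{4}$$
Independent $N(0,1/(Lm))$ entries work with high probability. Property (3) follows by polarization from the restricted isometry property on rank-two matrices (Candès and Plan, 2011). Property (4) is the usual bound on the norm of a Gaussian matrix.

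Let $\Lambda$ be the identity if $k$ is odd. If $k$ is even, let $\Lambda$ apply $\Phi$ to the first two modes of a tensor. In both cases $\Lambda$ maps order $\kappa$ to order $k$, and
$$\|\Lambda(v_1\otimes\dots\otimes v_\kappa)\|_F\le2\prod_a\|v_a\|,\qquad\|\Lambda^\top\Delta\|_F^2\le4m^{\kappa-k}\|\Delta\|_F^2 .\tag{5}$$

Let $\xi$ have density proportional to $e^{-\alpha\xi^2/2}$ on $[-2,2]$, with $\alpha>0$ chosen to give variance one. Let $\mu$ be the law of a vector $u$ whose coordinates are independent copies of $\xi/\sqrt m$.

For at most $N$ indices $\ell$, take vectors $u^{\ell,1},\dots,u^{\ell,\kappa}\in\mathbb R^m$ whose entries are zeros or coordinates of $u$. No coordinate is used twice in the whole collection. Put
$$S_\ell(u)=\Lambda(u^{\ell,1}\otimes\dots\otimes u^{\ell,\kappa}).$$

**Lemma 3.1.** *There are $c_0,C>0$, depending only on $k$ and $\delta$, with the following property. Let $m\ge N$ and $\lambda=c_0\sqrt m$. Draw $u$ from any law $\pi$, and let $X_\ell=\lambda S_\ell(u)+G_\ell$ with independent standard Gaussian tensors $G_\ell$. Then every $B$-bit function $M$ of $(X_\ell)_\ell$ satisfies*
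$$I(u;M)\le C\big(\mathrm{KL}(\pi\|\mu)+m\gamma\big),\qquad\gamma=\sqrt{N(B+Nm)/m^k}.$$

Locating a hidden direction in $\mathbb R^m$ takes $\Omega(m)$ information. The lemma says that a message of $o(m^k)$ bits cannot supply it, unless $\Omega(m)$ information is already available.

## 4 Order-$q$ Compensation: Algorithm Description

The matching algorithm is not new in substance. It is a subsampled form of the method of Birgin et al. (2017), scheduled in the wait-and-collect manner of Woodworth et al. (2018). Its parameters are a radius $r$ and a batch size $n$.

**Algorithm 1 (worker).** Pull $w$ and draw $z$. Send $\nabla^jf(w;z)$ for $j=1,\dots,q$, with each entry rounded to accuracy $r^q/(2d^{q/2})$.

**Algorithm 2 (server).** Start from $w=0$, and repeat at most $K=\lfloor r^{-q-1}\rfloor+1$ times:

1. Average $n$ messages computed at $w$ to obtain tensors $T_1,\dots,T_q$. Ignore messages computed at older points.
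2. Let $v$ minimize $\sum_{j=1}^qT_j[v]^j/j!+3\|v\|^{q+1}$, and set $w\leftarrow w+v$.
3. If $\|v\|<r$, stop.

The output is the last $w$. The gradient of the Taylor polynomial in step 2 is the averaged compensated gradient (2). We do not charge for the server's computation.

## 5 Complexity Analysis

We use two assumptions.

**Assumption 1 (Smoothness).** $\|\nabla^jf(w;z)\|\le1$ for all $w,z$ and $1\le j\le p$. Also $F(0)-\inf F\le1$.

**Assumption 2 (Concentration).** For all $w$, $n$ and $1\le j\le p$,
$$\mathbb E\Big\|\frac1n\sum_{i=1}^n\nabla^jf(w;z_i)-\nabla^jF(w)\Big\|^2\le\frac{\sigma^2}n .$$

The first extends the derivative bounds of Zheng et al. (2017) from order three to order $p$. The second is needed for the upper bound, and imposing it only strengthens the lower bound.

**Theorem 5.1 (Lower bound).** *Fix $q\ge3$ and $p\ge1$. There are $c,C>0$, depending only on $p$ and $q$, such that the following holds. Let $0<\epsilon\le c$ and $\tau\ge0$, and suppose that*
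$$\text{(a)}\ \ B+d\le d^{q+1}(\tau+2)^{-C\epsilon^{-1-1/q}}\qquad\text{or}\qquad\text{(b)}\ \ B+d\le d^{q-1}\Big(\frac{\epsilon}{\tau+2}\Big)^{C}.$$
*Then there is a loss on $\mathbb R^d$ with this property. For every $B$-bit protocol with delay $\tau$ and*
$$T\le c\,(\tau+1)\,\epsilon^{-1-1/q},$$
*some data distribution satisfies Assumptions 1–2 with $\sigma=1/\epsilon$ and gives $\mathbb P(\|\nabla F(\hat w)\|\le\epsilon)\le1/3$.*

**Theorem 5.2 (Upper bound).** *Let $q\ge1$ and $\epsilon\le1$, and let Assumptions 1–2 hold with $p\ge q+1$. With suitable $r$ and $n$, Algorithms 1–2 return an $\epsilon$-stationary point with probability at least $2/3$, using*
$$B=O_q\big(d^q\log(2d/\epsilon)\big),\qquad T=O_q\Big(\big(\tau+1+\sigma^2\epsilon^{-3-1/q}\big)\,\epsilon^{-1-1/q}\Big).$$

*Proof sketch for Theorem 5.1.* Complete proofs are in the supplementary material.

*Step 1:* We join $N\asymp\epsilon^{-1-1/q}$ hidden directions by polynomials of degree $k=q+1$, at length scale $\rho\asymp\epsilon^{1/q}$. A penalty confines the relevant points to a curved valley. Along the valley each link acts as an odd power, so neighboring forces cannot cancel. Every near-stationary point must then align with the last direction.

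*Step 2:* Each sample shows alternate links, with Gaussian noise on their coefficients. A random coloring of the coordinates gives these links the form required by Lemma 3.1.

*Step 3:* We reveal one direction after every $\tau+1$ messages. Lemma 3.1 keeps the information about the other directions far below $m$.

**Discussions:**

(1) For fixed $\epsilon$ and $\tau$, condition (a) eventually holds whenever $B=o(d^{q+1})$. If $p\ge q+2$ and the delay is large, messages of $O(d^{q+1}\log(d/\epsilon))$ bits give a strictly better exponent, by Theorem 5.2. The threshold is therefore sharp up to a logarithmic factor.

(2) Condition (a) forces $d$ to be exponential in a power of $1/\epsilon$. Condition (b) needs only polynomial dimension, but loses two powers of $d$. For $B=d^\beta$ with $\beta\ge1$, it gives $T=\Omega(\tau\epsilon^{-1-1/(\lfloor\beta\rfloor+2)})$. We have not proved the sharp threshold in polynomial dimension.

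(3) The case $q=3$ gives $\Omega(\tau\epsilon^{-4/3})$ for all messages of $o(d^4)$ bits. We do not claim that this is tight below $d^3$ bits. Our hard losses are general smooth functions, so structured models may still admit cheaper compensation.

Combining the two theorems with $q=\lfloor\beta\rfloor$ gives the trade-off.

**Corollary 5.3.** *Fix $p\ge4$ and a non-integer $\beta\in(3,p)$. Let $\epsilon$ be small enough, $\sigma=1/\epsilon$ and $\tau\ge\epsilon^{-6}$. For all sufficiently large $d$, the worst-case number of $\lfloor d^\beta\rfloor$-bit messages needed to succeed with probability $2/3$ under Assumptions 1–2 is $\Theta_p(\tau\epsilon^{-1-1/\lfloor\beta\rfloor})$.*

## 6 Conclusion

For general smooth losses, large delays and sufficiently high dimension, each Taylor order beyond the third lowers the cost of delay only when messages are about as large as its full tensor. Two questions remain. One is whether the sharp threshold persists in polynomial dimension. The other is which structural properties of neural networks allow shorter messages.

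# Supplementary Material

We use two standard facts.

**Strong log-concavity.** Suppose $\nu$ has density $e^{-U}$ on a convex set, with $\nabla^2U\succeq\theta I$. Then
$$\mathrm{Var}_\nu(g)\le\theta^{-1}\mathbb E_\nu\|\nabla g\|^2,\qquad W_2^2(\nu',\nu)\le2\theta^{-1}\mathrm{KL}(\nu'\|\nu).\tag{6}$$
Here $W_2^2$ is the least mean squared distance over couplings. See Brascamp and Lieb (1976), Talagrand (1996), and Otto and Villani (2000).

**Gaussian tensors.** Let $G$ be a standard Gaussian tensor of order $k$ with all dimensions at most $Lm$. A union bound over nets of the unit spheres gives $C_0=C_0(k,L)$ such that
$$\mathbb P(\|G\|>C_0\sqrt m)\le e^{-m},\qquad\mathbb E\|G\|^2\le C_0^2m.\tag{7}$$

## A Lemma 3.1 and Its Proof

Constants here depend on $k$ and $\delta$. We take $c_0\le1$ and may assume $\mathrm{KL}(\pi\|\mu)<\infty$. Then $u$ lies in the cube supporting $\mu$, so each $\|u^{\ell,a}\|\le2$. Write $S=(S_\ell(u))_\ell$ and $X=(X_\ell)_\ell$, and let $\mathcal N$ be the standard Gaussian law.

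**Step 1: Erasing the message.** We use a transport argument in the spirit of Marton (1986). By convexity, $\mathrm{KL}(P_X\|\mathcal N)\le\lambda^2\mathbb E\|S\|_F^2/2\le CNm$. Therefore
$$\mathbb E\,\mathrm{KL}(P_{X|M}\|\mathcal N)=I(X;M)+\mathrm{KL}(P_X\|\mathcal N)\le B+CNm.$$
For each value of $M$, couple $X$ optimally with $X'\sim\mathcal N$. Generate $X'$ from $X$ using fresh randomness. Then $X'$ is standard Gaussian and independent of $M$. It is also independent of $u$ given $X$. By (6), the difference $\Delta=X-X'$ satisfies
$$\mathbb E\|\Delta\|_F^2\le C(B+Nm).\tag{8}$$

Independence of $M$ and $X'$, followed by data processing, gives
$$I(u;M)+I(u;X')\le I(u;M,X')\le I(u;X)\le\tfrac12\lambda^2\mathbb E\|S\|_F^2 .$$
The variational formula for relative entropy, with a linear test function, gives
$$I(u;X')=\mathbb E\,\mathrm{KL}(P_{X'|u}\|\mathcal N)\ge\lambda\mathbb E\langle S,X'\rangle-\tfrac12\lambda^2\mathbb E\|S\|_F^2 .$$
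Since $\mathbb E\langle S,X\rangle=\lambda\mathbb E\|S\|_F^2$, we conclude that
$$I(u;M)\le\lambda\,\mathbb E\langle\Delta,S(u)\rangle.\tag{9}$$

**Step 2: A reference posterior.** Let $\mathcal G$ be the event that all $\|X_\ell\|$ and $\|X'_\ell\|$ are at most $(C_0+2^{\kappa+1})\sqrt m$. By (5) and (7), $\mathbb P(\mathcal G^c)\le2Ne^{-m}$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $CmN\sqrt{Ne^{-m}}$ to (9). This is at most $Cm\gamma$, because $m\ge N$ and $\gamma\ge Nm^{(1-k)/2}$.

Let $\pi_X$ be the posterior of $u$. Let $\mu_X$ be the posterior computed from the prior $\mu$:
$$d\mu_X\propto\exp\big(\lambda\langle X,S(u)\rangle-\tfrac12\lambda^2\|S(u)\|_F^2\big)\,d\mu .$$
The chain rule for relative entropy gives
$$\mathbb E\,\mathrm{KL}(\pi_X\|\mu_X)\le\mathrm{KL}(\pi\|\mu).\tag{10}$$

Different indices $\ell$ use disjoint coordinates. On $\mathcal G$, the Hessian of the exponent therefore has norm at most $C(\lambda\sqrt m+\lambda^2)$ throughout the cube, by (5). Choose $c_0$ to make this at most $\alpha m/2$. Then (6) applies to $\mu_X$ with $\theta=\alpha m/2$.

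**Step 3: Moments.** Work on $\mathcal G$. Fix $\ell$ and a proper subset $J$ of $\{1,\dots,\kappa\}$, of size $j$. We claim that every tensor $H$ of order $j$ satisfies
$$\mathbb E_{\mu_X}\Big\langle H,\bigotimes_{a\in J}u^{\ell,a}\Big\rangle^2\le j!\,\Big(\frac2{\alpha m}\Big)^{j}\|H\|_F^2 .\tag{11}$$
This is trivial for $j=0$. For $j\ge1$, negate one factor inside $J$ and one outside it. This preserves $\mu$ and $S$, hence $\mu_X$, and it negates the form in (11). So the form has mean zero. Its partial derivatives are forms in $j-1$ factors, with slices of $H$ as coefficients. The variance bound in (6) and induction prove (11).

Put $\varphi_\ell(u)=\langle\Delta_\ell,S_\ell(u)\rangle$. Applying (11) with $j=\kappa-1$ to the slices of $\Lambda^\top\Delta_\ell$, and then (5), yields
$$\mathbb E_{\mu_X}\|\nabla\varphi_\ell\|^2\le Cm^{1-\kappa}\|\Lambda^\top\Delta_\ell\|_F^2\le Cm^{1-k}\|\Delta_\ell\|_F^2.\tag{12}$$

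**Step 4: Comparing the posteriors.** Condition on $(X,X')\in\mathcal G$, so that $u\sim\pi_X$. Couple $u$ optimally with $\tilde u\sim\mu_X$.

On the cube we have $\|\nabla^2\varphi_\ell\|\le C\sqrt m$. We also have $|\varphi_\ell|\le2\|\nabla\varphi_\ell\|$, since $\varphi_\ell$ is linear in each factor. Finally, the coordinates used by one $\ell$ range over a set of bounded diameter. Taylor's formula thus gives
$$\sum_\ell\varphi_\ell(u)\le C\sum_\ell\|\nabla\varphi_\ell(\tilde u)\|+C\sqrt m\,\|u-\tilde u\|^2 .$$
By (12) and (6), the conditional expectation of the right side is at most
$$C\sqrt N\,m^{(1-k)/2}\|\Delta\|_F+Cm^{-1/2}\,\mathrm{KL}(\pi_X\|\mu_X).$$
Multiply by $\lambda\le\sqrt m$, average, and use (8), (9) and (10). $\square$

## B The Hard Instance and Its Properties

### B.1 Construction

Let $k=q+1$. The constants $A\ge1$, $\delta$ and $c_1\le1$ will depend only on $k$. Take $\rho>0$ small and $N=\lfloor c_1\rho^{-k}\rfloor$.

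The variable $w$ consists of $N$ blocks $(x_\ell,y_\ell)\in\mathbb R^m\times\mathbb R^{Lm}$. The hidden parameter is $u=(u_1,\dots,u_N)$, with $u_\ell\in\mathbb R^m$ and $u$ in the support of $\mu$. Write $\Phi(x)$ for $\Phi(xx^\top)$, and define
$$V_\ell(w)=A\rho^{4-k}\|y_\ell-\Phi(x_\ell)\|^2+\|y_\ell\|^{\kappa-1}+A\rho^k\big(\|x_\ell\|^{2k}+\|y_\ell\|^{2k}\big).$$

For $2\le\ell\le N$, *link $\ell$* joins blocks $\ell-1$ and $\ell$. A sample is generated as follows.

1. Choose a uniform parity. The links of that parity are *active*.
2. Choose a uniform pattern $(j_1,\dots,j_\kappa)\in\{0,1\}^\kappa$, and permute it by a fixed rule so that $j_1=j_2$. For link $\ell$, write $i_a=\ell-j_a$.
3. Color the indices $1,\dots,m$ independently and uniformly with $\kappa$ colors. Let $u^{\ell,a}$ be $u_{i_a}$ with the entries outside color $a$ set to zero.
4. For each active link, put $X_\ell=\lambda S_\ell(u)+G_\ell\mathbf 1\{\|G_\ell\|\le C_0\sqrt m\}$.

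The sample $z$ consists of $u_1$, the choices in items 1–3, and the tensors $X_\ell$. The vectors $u^{\ell,a}$ of the active links use disjoint coordinates, as Lemma 3.1 requires.

Set $Q_1=\kappa8^\kappa\langle u_1,x_1\rangle$, and $Q_\ell=0$ for inactive links. For active links, set
$$Q_\ell(w;z)=\frac{2(16\kappa)^\kappa}{\lambda}\times\begin{cases}\langle X_\ell,\;x_{i_1}\otimes\dots\otimes x_{i_\kappa}\rangle,&k\text{ odd},\\ \langle X_\ell,\;y_{i_1}\otimes x_{i_3}\otimes\dots\otimes x_{i_\kappa}\rangle,&k\text{ even}.\end{cases}$$
These are forms of degree $k$ whose coefficient tensors have bounded operator norm.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$. Fix a smooth $\psi$ with $\psi'>0$, such that $\psi(s)=s$ on $[0,2]$ and $\psi(s)=3s^{1/(2k)}$ for $s\ge3$. Define
$$P(w)=\rho^k\sum_\ell V_\ell(w/\rho),\qquad h(w;z)=\rho^k\sum_\ell Q_\ell(w/\rho;z),\qquad f_0=\psi(P)-\chi(P)h .$$
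Write $\bar Q_\ell$, $\bar h$ and $F_0$ for the expectations over $z$.

**The mean links.** Let $\ell\ge2$. Up to an error $O(m^{-1/2})$ in the operator norm of the coefficients, $\bar Q_\ell$ is
$$8^\kappa\big(\langle u_{\ell-1},x_{\ell-1}\rangle+\langle u_\ell,x_\ell\rangle\big)^\kappa,\tag{13}$$
with one modification for even $k$: in each monomial, one factor $\langle u_i,x_i\rangle^2$ is replaced by $\langle\Phi(u_i),y_i\rangle$.

To verify this, note first that the noise has mean zero. Fix the pattern. For a unit vector $v$, the variable $\langle u^{\ell,a},v\rangle$ is bounded by $2$, has mean $\langle u_{i_a},v\rangle/\kappa$, and has variance at most $4/m$. Replacing all such factors by their means costs $O(m^{-1/2})$.

For even $k$, the remaining factor $\Phi(u^{\ell,1}(u^{\ell,2})^\top)$ is bounded. Its mean is $\kappa^{-2}\Phi(u_{i_1}u_{i_1}^\top-D)$, where $D$ is the diagonal part of $u_{i_1}u_{i_1}^\top$. By (4), $\|\Phi(D)\|\le8/\sqrt m$. Averaging over the pattern and the parity gives (13).

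**A growth bound.** For every $\zeta>0$ and all sufficiently large $A$,
$$\|x_\ell\|^k\le\zeta V_\ell+C_\zeta,\tag{14}$$
where $C_\zeta$ depends only on $k$ and $\zeta$.

If $\|y_\ell\|\ge\|x_\ell\|^2/4$, then $V_\ell\ge(\|x_\ell\|^2/4)^{\kappa-1}$, which suffices because $2\kappa-2>k$. Otherwise (3) gives $\|y_\ell-\Phi(x_\ell)\|\ge\|x_\ell\|^2/4$, so
$$V_\ell\ge\frac A{16}\big(\rho^{4-k}\|x_\ell\|^4+\rho^k\|x_\ell\|^{2k}\big)\ge\frac A{16}\|x_\ell\|^k .$$
The last step uses $k\ge4$ and treats $\rho\|x_\ell\|\le1$ and $\rho\|x_\ell\|>1$ separately.

### B.2 Stationary Points

**Lemma B.1.** *The constants $A,\delta,c_1$ and a constant $\eta>0$ can be chosen, depending only on $k$, so that the following holds when $\rho$ and $1/m$ are small in terms of $k$.*

1. *$F_0(0)-\inf F_0\le1/4$.*
2. *If $|\|u_\ell\|-1|\le\delta$ for all $\ell$, then every $w$ with $\|\nabla F_0(w)\|\le\eta\rho^{k-1}$ has $x_N\ne0$ and $\langle u_N,x_N\rangle\ge\|x_N\|/3$.*

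**Proof.** Here $c$ and $C$ depend only on $k$. In particular they do not depend on $A$ or $\delta$.

Let $\mathcal D_\ell=x_\ell\cdot\nabla_{x_\ell}+2y_\ell\cdot\nabla_{y_\ell}$ and $\mathcal D=\sum_\ell\mathcal D_\ell$. Each term of $V_\ell$ is homogeneous of degree at least four when $y_\ell$ has weight two. Hence $\mathcal D_\ell V_\ell\ge4V_\ell$.

The coefficients of $\bar Q_\ell$ are bounded in terms of $k$. For even $k$, each monomial contains at most one factor $y_i$, and $\|y_i\|^k\le V_i$. For odd $k$, it contains none. Young's inequality and (14) therefore give, for large $A$,
$$|\bar Q_\ell|,\ \ |\mathcal D_{\ell-1}\bar Q_\ell|,\ \ |\mathcal D_\ell\bar Q_\ell|,\ \ \|(x_\ell,2y_\ell)\|\ \le\ \tfrac1{64}(V_{\ell-1}+V_\ell)+C,\tag{15}$$
with the convention $V_0=0$ and $\mathcal D_0=0$.

Sum (15) over $\ell$ and take $c_1$ small. Then $|\bar h|\le1/4$ and $|\mathcal D\bar h|\le1/4$ on $\{P\le2\}$. Since $F_0(0)=0$, the first assertion follows.

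*The region $P\ge1$.* If $1\le P\le2$, then
$$\mathcal DF_0=\big(1-\chi'(P)\bar h\big)\,\mathcal DP-\chi(P)\,\mathcal D\bar h\ge2-\tfrac14 .$$
If $P\ge2$, then $\mathcal DF_0\ge4P\psi'(P)\ge cP^{1/(2k)}$. Also $\|w\|\le\sqrt{2N}\,P^{1/(2k)}$. So on the whole region,
$$\|\nabla F_0\|\ge c/\sqrt N\ge c\rho^{k/2}>\rho^{k-1}$$
for small $\rho$. We take $\eta\le1$, so the point in the second assertion has $P<1$.

*A bound on every block.* On $\{P<1\}$ we have $F_0(w)=\rho^k\tilde F(w/\rho)$, where $\tilde F=\sum_\ell(V_\ell-\bar Q_\ell)$. Replace $w$ by $w/\rho$, so that $\|\nabla\tilde F(w)\|\le\eta$.

Applying $\mathcal D_\ell$ to $\tilde F$ and using (15) gives $4V_\ell\le\frac6{64}\max_iV_i+C$ for every $\ell$. Thus $\max_iV_i\le C$. Since $\rho^{4-k}\ge1$, it follows that
$$\|x_\ell\|,\ \|y_\ell\|\le C,\qquad\|y_\ell-\Phi(x_\ell)\|\le CA^{-1/2}.\tag{16}$$

*The gradient along the valley.* For a unit vector $a$, differentiate $\tilde F$ in the direction
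$$\dot x_\ell=a,\qquad\dot y_\ell=\Phi(ax_\ell^\top+x_\ell a^\top).$$
This direction has norm at most $C$, and it annihilates the first term of $V_\ell$.

In the remaining terms, replace each $y_i$ by $\Phi(x_i)$ using (16), and then apply (3) and (13). Put $\hat u_i=u_i/\|u_i\|$ and $s_i=\langle\hat u_i,x_i\rangle$. Up to the errors listed in (17), the result is the derivative along $a$ of
$$\sum_i\|x_i\|^{2\kappa-2}-8^\kappa\Big(\kappa s_1+\sum_{i\ge2}(s_{i-1}+s_i)^\kappa\Big).$$
The gradient of this function in $x_\ell$ is $v_\ell-g_\ell\hat u_\ell$, where
$$v_\ell=(2\kappa-2)\|x_\ell\|^{2\kappa-4}x_\ell,\qquad g_\ell=\kappa8^\kappa\big[(s_{\ell-1}+s_\ell)^{\kappa-1}+(s_\ell+s_{\ell+1})^{\kappa-1}\big].$$
The first power is read as $1$ for $\ell=1$, and the second as $0$ for $\ell=N$. We have shown
$$\|v_\ell-g_\ell\hat u_\ell\|\le C\big(\eta+A^{-1/2}+\delta+A\rho^k+m^{-1/2}\big)\le4^{-\kappa}.\tag{17}$$
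For the last inequality, fix $\eta$, $A$ and $\delta$ first, and then take $\rho$ and $1/m$ small.

*Propagation.* Because $\kappa-1$ is even, $g_\ell\ge0$. If $\|x_\ell\|\ge1/2$, then $\|v_\ell\|\ge4^{1-\kappa}$, and (17) gives
$$\langle v_\ell,\hat u_\ell\rangle\ge\|v_\ell\|-2\cdot4^{-\kappa}\ge\|v_\ell\|/2.$$
So $\|x_\ell\|\ge1/2$ implies $s_\ell\ge\|x_\ell\|/2$. In particular, $s_\ell\ge-1/2$ always.

Now suppose $\ell=1$ or $s_{\ell-1}\ge1$. Then $g_\ell\ge\kappa8^\kappa2^{1-\kappa}=2\kappa4^\kappa$. By (17), this forces $\|x_\ell\|\ge2$, and hence $s_\ell\ge\|x_\ell\|/2\ge1$. Induction carries this to $\ell=N$. The second assertion follows because $\|u_N\|\ge3/4$. $\square$

### B.3 Regularity

**Lemma B.2.** *There is $C_*=C_*(k,p)\ge1$ such that, for every $u$, the loss $f=f_0/C_*$ satisfies Assumption 1, and satisfies Assumption 2 with $\sigma^2=C_*N$.*

**Proof.** The function $P$ is a sum, over disjoint blocks, of the polynomial
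$$P_\ell=A\|\rho y_\ell-\Phi(x_\ell)\|^2+\rho^{k-\kappa+1}\|y_\ell\|^{\kappa-1}+A\big(\|x_\ell\|^{2k}+\|y_\ell\|^{2k}\big).$$
This polynomial has degree $2k$ and coefficients of bounded operator norm. Hence $\|\nabla^jP_\ell\|\le C(1+P_\ell)^{1-j/(2k)}$. When $P_\ell\le1$, termwise differentiation also gives $\|\nabla P_\ell\|^2\le CP_\ell$. So in all cases
$$\|\nabla P_\ell\|^2\le CP_\ell(1+P_\ell)^{1-1/k}.$$

For a sum over disjoint blocks, squared gradient norms add. Derivatives of order at least two are bounded by the largest block. Therefore $\|\nabla^jP\|\le C(1+P)^{1-j/(2k)}$ for $1\le j\le p$. Since $|\psi^{(i)}(s)|\le C(1+s)^{1/(2k)-i}$, the chain rule bounds the first $p$ derivatives of $\psi(P)$ and of $\chi(P)$.

It remains to bound $h$ on $\{P\le2\}$. Let $b_\ell=\|x_\ell\|$ for odd $k$, and $b_\ell=\|x_\ell\|+\|y_\ell\|$ for even $k$. By (14) and the definition of $V_\ell$,
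$$\sum_\ell b_\ell^k\le C(P+N\rho^k)\le C.$$
Apart from one bounded linear term, $h$ is a sum of degree-$k$ forms on disjoint pairs of blocks. Its value is $O(\sum b_\ell^k)$ and its squared gradient norm is $O(\sum b_\ell^{2k-2})$. Its higher derivatives are bounded link by link. This proves Assumption 1.

The average of $n$ sample losses differs from $F$ by $\chi(P)$ times a sum of link forms. Split this sum by parity. The bounds just proved are linear in the largest coefficient norm, and there are at most $2^\kappa N$ coefficient tensors, one for each link and pattern.

Each of these tensors has mean squared norm at most $C/n$. For the signal part, this follows from its bounded Frobenius norm. For the noise part, symmetry and Jensen's inequality allow us to restore the deleted Gaussian summands, and then (7) applies. Summing over the coefficient tensors proves Assumption 2. $\square$

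## C Theorem 5.1 and Its Proof

**Parameters.** Choose $\rho$ so that $\epsilon=\eta\rho^{k-1}/C_*$. Then $N\asymp\epsilon^{-1-1/q}$, and $C_*N\le\epsilon^{-2}$ for small $\epsilon$. Put $m=\lfloor d/((L+1)N)\rfloor$, and let the loss ignore any leftover coordinates.

Each of (a) and (b) implies $d\ge((\tau+2)/\epsilon)^{C/q}$. By taking $C$ large, we may thus assume that $m$ exceeds any fixed polynomial in $N$ and $\tau+2$. It suffices to treat $T=(\tau+1)(N-2)$.

**Reductions.** Draw $u\sim\mu$. We will bound the average success probability by $1/3$, which gives the theorem for some fixed $u$.

Remove the truncation of the noise, extending the protocol arbitrarily to the larger sample space. This changes probabilities by at most $TNe^{-m}$. By Hoeffding's inequality, the norm condition in Lemma B.1 fails with probability at most $2Ne^{-cm}$. These two errors total at most $1/10$.

It remains to bound by $1/5$ the probability of the event
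$$\mathcal E=\big\{\hat x_N\ne0,\ \ \langle u_N,\hat x_N\rangle\ge\|\hat x_N\|/3\big\},$$
where $\hat x_N$ is the corresponding block of the output. Condition on the protocol's randomness and on all parities, patterns and colorings. These are independent of $u$. If the transcript were independent of $u_N$, Hoeffding's inequality would give
$$\mathbb P(\mathcal E)\le e^{-m/72}.\tag{18}$$

**One round.** Divide the messages into $N-2$ consecutive rounds of length $\tau+1$. By (1), a message in round $i$ depends only on its own sample and on the transcript $\Pi_{<i}$ of earlier rounds. Define
$$a_i=I(u_{>i};\Pi_{<i}\mid u_{\le i}),\qquad a_1=0.$$
Given $u$ and $\Pi_{<i}$, the messages of round $i$ are independent. The chain rule therefore gives
$$a_{i+1}\le a_i+\sum_{t\in\text{round }i}I(u_{>i+1};M_t\mid u_{\le i+1},\Pi_{<i}).$$

For each such $t$, choose $j\in\{i,i+1\}$ so that link $j+1$ is inactive in $z_t$. Let $X^-$ collect the tensors of $z_t$ with $\ell\le j$. Given $(u_{\le j},\Pi_{<i})$, the variable $X^-$ is independent of $u_{>j}$. Hence
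$$I(u_{>i+1};M_t\mid u_{\le i+1},\Pi_{<i})\le I(u_{>j};M_t\mid u_{\le j},\Pi_{<i})\le I(u_{>j};M_t\mid u_{\le j},\Pi_{<i},X^-).$$

Under the last conditioning, $M_t$ is a $B$-bit function of the tensors with $\ell\ge j+2$. Their signals involve only $u_{>j}$, and their noise is fresh. Lemma 3.1 thus applies, with $\pi$ the conditional law of $u_{>j}$. Moreover,
$$\mathbb E\,\mathrm{KL}(\pi\|\mu)=I(u_{>j};\Pi_{<i}\mid u_{\le j})\le a_i.$$
Writing $C_1$ for the constant of the lemma, we obtain
$$a_{i+1}\le a_i+C_1(\tau+1)(a_i+m\gamma).\tag{19}$$

**Case (a).** Let $\Pi$ be the full transcript. Iterating (19) gives
$$I(u_N;\Pi)\le a_{N-1}\le\big(1+C_1(\tau+1)\big)^{N}m\gamma .$$
Also $\gamma^2=O\big(N^{k+1}(B+d)/d^k\big)$. So condition (a), with $C$ large, gives $I(u_N;\Pi)\le m/1000$. Data processing for the indicator of $\mathcal E$, together with (18), yields
$$\mathbb P(\mathcal E)\le\frac{I(u_N;\Pi)+\log2}{m/72}\le\frac15 .$$

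**Case (b).** Put $\omega=\sqrt{C_1(\tau+1)m\gamma}$. We claim that the law of $(u,\Pi_{<i})$ is within $(i-1)\omega$, in total variation, of a law under which $u\sim\mu$ and $u_{>i}$ is independent of $(u_{\le i},\Pi_{<i})$.

This is clear for $i=1$. For the induction step, run round $i$ starting from the comparison law. Doing so does not increase the distance to the true law. The derivation of (19) applies with $a_i=0$, and gives
$$I(u_{>i+1};u_{\le i+1},\Pi_{<i+1})\le\omega^2.$$
By Pinsker's inequality, replacing this joint law by the product of the two marginals costs at most $\omega$. This proves the claim.

It follows from (18) that $\mathbb P(\mathcal E)\le N\omega+e^{-m/72}$. Finally, $(m\gamma)^2=O\big(N^{k-1}(B+d)/d^{k-2}\big)$ and $k-2=q-1$. So condition (b), with $C$ large, makes this probability at most $1/5$. $\square$

## D Theorem 5.2 and Its Proof

Take $r=(\epsilon/(3q+6))^{1/q}$ and $n=\max\{1,\lceil12qK\sigma^2r^{-2q}\rceil\}$. Rounding changes each tensor by at most $r^q/2$. By Assumption 2, Markov's inequality and a union bound, with probability at least $2/3$ every iteration satisfies
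$$\|T_j-\nabla^jF(w)\|\le r^q\le r^{q+1-j},\qquad1\le j\le q.$$

Work on this event. Let $R(v)=F(w+v)-F(w)-\sum_jT_j[v]^j/j!$ and $s=\max\{r,\|v\|\}$. Taylor's theorem gives
$$|R(v)|\le2s^{q+1},\qquad\|\nabla R(v)\|\le3s^q.$$

If the step has $\|v\|\ge r$, comparing its model value with that of $0$ gives
$$F(w+v)-F(w)\le-3\|v\|^{q+1}+2\|v\|^{q+1}\le-r^{q+1}.$$
This can happen at most $K-1$ times, so the server stops at a step with $\|v\|<r$. The model's gradient vanishes at that step, and therefore
$$\|\nabla F(w+v)\|\le3(q+1)r^q+3r^q=\epsilon.$$

Each iteration uses $n$ messages and ignores at most $\tau$, so $T\le K(n+\tau)$. A message holds at most $qd^q$ numbers in $[-1,1]$, each with $O_q(\log(2d/\epsilon))$ bits. These are the stated bounds. $\square$
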